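# SCAFFOLD under Partial Participation: Sharp Rates and an Instability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic difficulty of federated learning is that only some clients are available in each round, so the control variates of SCAFFOLD (Karimireddy et al., 2020) become stale. For convex $L$-smooth clients with Hessian similarity $\delta$, Tovmasyan et al. (2026) prove the sharp rate $(L/K+\delta)D_0^2/R$ after $R$ rounds of $K$ exact local steps under full participation. When a fraction $p=m/N$ of the clients is sampled, they show that an additional coefficient between $p(1-p)L$ and $\sqrt{1-p}\,L/p$ appears. We improve both bounds and close the gap. For $K\ge2$ and $R\ge\max\{6,N/m\}$, the best constant local stepsize gives worst-case error of order exactly
$$
\Bigl[\frac LK+\delta+(1-p)\Bigl(p^{-1/3}+\frac{\sqrt N}{m}\Bigr)L\Bigr]\frac{D_0^2}{R}.
$$
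We also show that excess local work can be catastrophic. For every $p<1$ and all sufficiently large $N$ and $K$, we construct *identical* smooth convex clients on which the error of SCAFFOLD, with exact gradients and stepsize $1/L$, grows exponentially in $R$. For $p$ bounded away from zero, the transition from convergence to exponential growth occurs at $K=\Theta(1/(1-p))$.

## 1 Introduction

Federated methods save communication by taking several gradient steps on each client before averaging. SCAFFOLD corrects these steps with stored gradients, called control variates. Tovmasyan et al. (2026) recently determined how much the corrected steps help on convex problems. With full participation and exact gradients, they reduce the number of rounds by a factor of order $\min\{K,L/\delta\}$.

Under partial participation, an absent client keeps a gradient evaluated at an old model. Clients then receive different corrections even when their objectives coincide. Tovmasyan et al. (2026, Appendix E) show that this has a cost that local steps cannot remove, and they leave its dependence on participation open. Their upper and lower bounds on this cost differ by a factor of order $N^2$ when one client is sampled, and $\sqrt N$ when one client is absent. Their lower bound still decays as $1/R$, which leaves open whether stale controls can destroy convergence.

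We answer both questions. We determine the exact cost of partial participation for their algorithm, and we show that stale controls can turn ordinary gradient descent into an exponentially unstable method.

### 1.1 Summary of contributions

Write $p=m/N$, $q=1-p$, and
$$
\Gamma:=q\Bigl(p^{-1/3}+\frac{\sqrt N}{m}\Bigr).
$$

- **Convergence.** SCAFFOLD attains the rate $(L/K+\delta+\Gamma L)D_0^2/R$ (Theorem 1). Near full participation, the cost is linear in the absent fraction $q$, rather than of order $\sqrt q$.
- **Optimality.** No constant local stepsize does better, for any $N\ge2$ and any $m$ (Theorem 2). The hard instances have dimension at most two, and those for the term $\Gamma L$ have identical clients.
- **Instability.** With too much local work, the error grows exponentially on identical convex clients (Theorem 3). For $p$ bounded away from zero and $N$ large, the threshold matches our convergence condition up to a constant.

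### 1.2 Related work

**SCAFFOLD with client sampling.** The closest work is Tovmasyan et al. (2026), whose setting we adopt. The original convex analysis of Karimireddy et al. (2020) does not use similarity, and tuning it gives a coefficient of order $L/\sqrt p$. Dai and Yan (2026) prove linear convergence when the global objective is strongly convex. These last two analyses require local stepsizes of order $1/(KL)$ or smaller. Table 1 compares the convex bounds.

**Table 1.** Participation-dependent coefficient of $LD_0^2/R$, up to constants. The upper bound of Tovmasyan et al. is shown with global smoothness equal to $L$. Karimireddy et al. use server stepsizes of at least one.

| Result | General | $m=N-1$ | $m=\sqrt N$ | $m=1$ |
|---|---|---|---|---|
| Karimireddy et al., upper | $p^{-1/2}$ | $1$ | $N^{1/4}$ | $N^{1/2}$ |
| Tovmasyan et al., upper | $\sqrt q/p$ | $N^{-1/2}$ | $N^{1/2}$ | $N$ |
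| Tovmasyan et al., lower | $pq$ | $N^{-1}$ | $N^{-1/2}$ | $N^{-1}$ |
| **This work, upper and lower** | $\Gamma$ | $N^{-1}$ | $N^{1/6}$ | $N^{1/2}$ |

**Variance reduction.** With one local step, the method is minibatch SAGA (Defazio et al., 2014; Khaled et al., 2020). Our small-stepsize upper bound refines the usual SAGA and SCAFFOLD argument by keeping sampling noise and client drift separate.

**Lower bounds and instability.** Asymmetric piecewise quadratics were used for Local SGD by Woodworth et al. (2020) and Glasgow et al. (2022), and for stale controls by Tovmasyan et al. (2026). We reuse that function for part of Theorem 2. Our unstable instance activates one coordinate at a time, like the chains of Carmon et al. (2020), and uses the smoothing of Nesterov (2005). Khandelwal et al. (2026) observe empirically that SCAFFOLD deteriorates on neural networks at the edge of stability. In our example, every local step is in the stable range.

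## 2 Preliminaries

We minimize $f=\operatorname{avg}_i f_i$, where $\operatorname{avg}_i:=\frac1N\sum_{i=1}^N$ and $N\ge2$. Let $x^\star$ be a minimizer, $f^\star=f(x^\star)$, $D_0=\|x^0-x^\star\|$, and $h_i=f_i-f$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, which we do not optimize. We write $t_\pm=\max\{\pm t,0\}$.

**Assumption 1 (Local convexity and smoothness).** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Averaged Hessian similarity).** For all $x,y$,
$$
\operatorname{avg}_i\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2 .
$$

### 2.1 SCAFFOLD with client sampling

We study Option-I controls with exact gradients. Initialize $c_i^0=\nabla f_i(x^0)$, and put $c^r=\operatorname{avg}_i c_i^r$. Round $r$ independently draws a uniform set $\mathcal S_r$ of $m$ clients. With corrections $u_i^r=c_i^{r-1}-c^{r-1}$, the updates are
$$
\begin{aligned}
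y^r_{i,0}&=x^{r-1},\qquad y^r_{i,k+1}=y^r_{i,k}-\eta\bigl(\nabla f_i(y^r_{i,k})-u_i^r\bigr)\quad(0\le k<K),\\
x^r&=(1-\gamma)x^{r-1}+\frac{\gamma}{m}\sum_{i\in\mathcal S_r}y^r_{i,K},\\
c_i^r&=\nabla f_i(x^{r-1})\ \text{ if }i\in\mathcal S_r,\qquad c_i^r=c_i^{r-1}\ \text{ otherwise.}
\end{aligned}\tag{1}
$$
For the analysis, we define the local trajectories of unsampled clients as well. Note that $\operatorname{avg}_iu_i^r=0$.

The variance of a mean over $\mathcal S_r$ is $\rho$ times the population variance, where
$$
\rho=\frac{q}{p(N-1)},\qquad \frac qm\le\rho\le\frac{\min\{1,2q\}}m .
$$
All results hold for every server stepsize $\gamma\in[(1+\rho)^{-1},1]$. This range includes the choice of Tovmasyan et al. and plain averaging, and it gives $\gamma\ge\frac12$ and $1-\gamma\le\rho$. Finally, set
$$
\alpha=K\eta,\qquad \bar x^R=\frac1R\sum_{r=1}^Rx^r,\qquad \Delta_R=\mathbb E f(\bar x^R)-f^\star .
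$$

## 3 Theoretical results

### 3.1 Convergence rate

**Proposition 1 (Fixed stepsize).** Let Assumptions 1 and 2 hold, and let $R\ge1$.

(a) If $\alpha L\le1/16$, then
$$
\Delta_R\le\frac{2D_0^2}{R}\Bigl[\frac1\alpha+\frac{(\rho\alpha+2L\alpha^2)L^2}{p}\Bigr].
$$

(b) If $q\le1/4$, $\eta L\le1$, and $\alpha\max\{\delta,qL\}\le1/256$, then $\Delta_R\lesssim D_0^2/(\alpha R)$.

Tuning $\alpha$ gives the following rate.

**Theorem 1.** Let Assumptions 1 and 2 hold. Choose $\alpha^{-1}=\max\{L/K,256\delta,256qL\}$ if $q\le1/4$, and $\alpha^{-1}=L(16+p^{-1/3}+\sqrt N/m)$ otherwise. Then, for every $R\ge1$,
$$
\Delta_R\lesssim\Bigl(\frac LK+\delta+\Gamma L\Bigr)\frac{D_0^2}{R}.
$$

Near full participation, local steps therefore save a factor of order $\min\{K,L/\delta,1/q\}$. At low participation, $\sqrt N/m$ is the cost of sampling noise and $p^{-1/3}$ is the cost of drift. Drift dominates as soon as $m\ge N^{1/4}$.

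**Proof overview.** The main difficulty is part (b). Bounding control errors by server movement requires $\alpha L\sqrt q\lesssim1$. We bound them by objective gaps instead, which requires only $\alpha Lq\lesssim1$ in every round except the third. In that round, a fraction $q$ of the clients still holds the possibly large initial gradient. However, a stale control pulls its client toward the point where it was evaluated. These clients cannot move far, and we treat them as a small perturbation of the average.

#### 3.1.1 Optimality of Theorem 1

**Theorem 2 (Matching lower bound).** Fix $N\ge2$, $1\le m\le N$, $K\ge2$, $R\ge\max\{6,N/m\}$, $L,D_0>0$, and $0\le\delta\le L$. For every $\eta>0$, there is an instance of dimension at most two that satisfies Assumptions 1 and 2, has $\|x^0-x^\star\|=D_0$, and gives
$$
\Delta_R\gtrsim\Bigl(\frac LK+\delta+\Gamma L\Bigr)\frac{D_0^2}{R}.
$$

The condition $R\ge N/m$ says that each client is sampled at least once in expectation.

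**Scope of optimality.** The theorem concerns method (1), its initialization, and its averaged output. It does not cover stepsize schedules, server extrapolation, or other refresh rules.

**Lower-bound constructions.** The main instances have a nearly flat coordinate that a convex wall can push in only one direction. Because the corrections average to zero, they cannot undo this push in expectation. It therefore suffices to bound the total push from below.

For the cube-root term, the wall has a small slope $\kappa$. When $\alpha L\le1$, stale controls spread the clients over a distance of order $\alpha LD_0$ for about $1/p$ rounds. The wall converts this spread into a displacement that is $1/\kappa$ times larger. Taking $\kappa^2\approx p/(\alpha L)$ gives the coefficient $\alpha^2L^3/p$, which balances $1/\alpha$ at $Lp^{-1/3}$.

### 3.2 Instability with identical clients

For identical clients and $\gamma=1$, deleting the controls from (1) gives gradient descent, which converges for every $K$ when $\eta L\le1$. With the controls, Proposition 1 gives convergence if also $q\alpha L\le1/256$. Such a restriction is necessary.

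**Theorem 3 (Exponential growth).** Suppose $m<N$, $N\ge65/p^3$, $\eta L\le1$, and
$$
\Lambda^2:=2^{-20}p^5q\,\alpha L\ge2 .
$$
For every $R\ge1$ and $D_0>0$, there are a convex $L$-smooth function $f$ on $\mathbb R^{\lceil R/2\rceil+1}$ and a point $x^0$, with $\|x^0-x^\star\|=D_0$ and $\|\nabla f(x^0)\|\le2D_0/\alpha$, such that method (1) with $f_1=\dots=f_N=f$ satisfies
$$
f(\bar x^R)-f^\star\ge\frac{2D_0^2}{L\alpha^2R^2}\,\Lambda^{R-2}
\quad\text{with probability at least }\Bigl(1-\frac{4}{p^2(N-1)}\Bigr)^{R/2}.
$$

This probability is at least $(15/16)^{R/2}$, so the worst-case value of $\Delta_R$ grows exponentially. The probability is close to one when $R\ll p^2N$. For $p$ bounded away from zero and $\eta=1/L$, Proposition 1 and Theorem 3 place the stability threshold at $K=\Theta(1/q)$.

The effect does not rely on a large initial gradient. The initial gap is at most $2D_0^2/\alpha$, which is the order guaranteed after $K$ steps of gradient descent.

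**Proof idea.** The gradient of a convex function at an average of points can be much larger than its gradient at each of them. Suppose the server has a large gradient in coordinate $j$. Clients that miss this gradient receive a correction that carries them far along coordinate $j$. There they meet a weak force that lifts coordinate $j+1$, whose steep penalty is hidden beneath another piece of a maximum. Averaging brings coordinate $j$ back and exposes the penalty. The server now has a gradient about $\Lambda$ times larger in coordinate $j+1$, and the process repeats.

## 4 Conclusion

For the constant-stepsize method (1), partial participation adds exactly $\Theta(\Gamma L)$ to the coefficient $L/K+\delta$. Client similarity does not reduce this cost, and excess local work can cause exponential growth even when all clients agree. It remains open to find the sharp instability threshold as $p\to0$, to obtain instability in a fixed dimension, and to extend the sharp rate to stochastic gradients.

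---

# Appendix

Auxiliary notation is local to each appendix.

## A Proofs of Proposition 1 and Theorem 1

We use two standard facts about gradient descent on a convex $L$-smooth function $\phi$ with $\eta L\le1$. The step map is nonexpansive, and after $K$ steps
$$
2\alpha\bigl(\phi(y_K)-\phi(z)\bigr)\le\|y_0-z\|^2-\|y_K-z\|^2\quad\text{for all }z. \tag{2}
$$
We also use the standard bound $\operatorname{avg}_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2L(f(x)-f^\star)$.

Set $x^{-1}=x^0$ and
$$
G_r=f(x^r)-f^\star,\quad D_r=\|x^r-x^\star\|,\quad b_r=\|x^r-x^{r-1}\|,\quad C_r=\operatorname{avg}_i\|c_i^r-\nabla f_i(x^\star)\|^2 .
$$
Then $C_1=C_0\le L^2D_0^2$ and $\mathbb EC_r\le q\,\mathbb EC_{r-1}+2pL\,\mathbb EG_{r-1}$. Unrolling from $r=0$ and from $r=1$ gives
$$
\sum_{r=0}^R\mathbb EC_r\le\frac{C_0}p+2L\sum_{r=0}^R\mathbb EG_r,\qquad
\sum_{r=2}^R\mathbb EC_r\le\frac{qC_0}p+2L\sum_{r=1}^R\mathbb EG_r. \tag{3}
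$$
Let $\mathbb E_r$ denote expectation over $\mathcal S_r$ given the past. Within round $r$, write $x=x^{r-1}$ and $\bar y=\operatorname{avg}_iy_{i,K}$.

### A.1 Small stepsizes

The vector $u_i-\nabla f_i(x^\star)$ is the centered version of $c_i^{r-1}-\nabla f_i(x^\star)$. Hence
$$
\operatorname{avg}_i\|\nabla f_i(x)-u_i\|^2\le Q:=4LG_{r-1}+2C_{r-1}.
$$
By nonexpansiveness, local step lengths do not increase, so $\operatorname{avg}_i\|y_{i,k}-x\|^2\le\alpha^2Q$ for $k\le K$.

Convexity and smoothness give
$$
\langle\nabla f_i(y),x-x^\star\rangle\ge f_i(x)-f_i(x^\star)-\tfrac L2\|y-x\|^2.
$$
Since $\bar y-x=-\eta\sum_{k<K}\operatorname{avg}_i\nabla f_i(y_{i,k})$, we obtain
$$
2\langle\bar y-x,x-x^\star\rangle\le-2\alpha G_{r-1}+L\alpha^3Q,\qquad
\|\bar y-x\|^2\le4L\alpha^2G_{r-1}+2L^2\alpha^4Q .
$$
The sampled endpoint mean has variance at most $\rho\alpha^2Q$. With $\epsilon=\rho\alpha+2L\alpha^2$ and $\alpha L\le1/16$, it follows that
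$$
\mathbb E_rD_r^2\le D_{r-1}^2-\tfrac74\gamma\alpha G_{r-1}+\gamma\alpha\epsilon Q .
$$
Sum over $r=1,\dots,R+1$, apply (3), and use $8L\epsilon\le\frac34$. This gives
$$
\sum_{r=0}^R\mathbb EG_r\le \frac{D_0^2}{\gamma\alpha}+\frac{2\epsilon C_0}{p}.
$$
Convexity of $f$ proves Proposition 1(a). ∎

### A.2 High participation

Assume the conditions of part (b). Put $\theta=\alpha^2\delta^2\le2^{-16}$ and
$$
\Psi_z(y)=\|y-z\|^2+2\alpha(f(y)-f(z)),\qquad\Psi=\Psi_{x^\star}.
$$
These functions are convex and $2(1+\alpha L)$-smooth. The next lemma is the corrected-objective comparison of Tovmasyan et al. (2026), extended to corrections with nonzero mean.

**Lemma 1 (One round).** Run the local steps from $x$ with arbitrary corrections $u_i$ of mean $\bar u$. Let $y_i$ be the endpoints, $\bar y$ their mean, $e^2=\operatorname{avg}_i\|y_i-\bar y\|^2$, and $V=\operatorname{avg}_i\|u_i-\bar u-\nabla h_i(x)\|^2$. For every $z$,
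$$
\Psi_z(\bar y)+\tfrac12e^2\le\|x-z\|^2+2\alpha\langle\bar u,\bar y-z\rangle+4\theta\|\bar y-x\|^2+4\alpha^2V .
$$

*Proof.* Apply (2) to $\phi_i=f_i-\langle u_i,\cdot\rangle$ and average. The right side becomes $\|x-z\|^2-\|\bar y-z\|^2-e^2$. The vectors $y_i-\bar y$ have mean zero, so convexity and Assumption 2 give
$$
\operatorname{avg}_i[\phi_i(y_i)-\phi_i(\bar y)]\ge\operatorname{avg}_i\langle\nabla h_i(\bar y)-u_i+\bar u,\,y_i-\bar y\rangle\ge-(\delta\|\bar y-x\|+\sqrt V)\,e .
$$
Young's inequality finishes the proof. ∎

Since $q\le\frac14$, either $q=0$ or $N\ge4$. Thus $\rho\le\frac19$. Also $\rho\alpha L\le\frac1{128}$, so sampling increases $\Psi_z(\bar y)$ in expectation by at most $(1+\alpha L)\rho e^2\le e^2/2$.

For the actual corrections, $\bar u=0$ and $V\le2\delta^2b_{r-1}^2+2H_r$, where
$$
H_r=\operatorname{avg}_i\|c_i^{r-1}-\nabla f_i(x^{r-2})\|^2 .
$$
Convexity of $\Psi_z$ and $\gamma\|\bar y-x\|^2\le2\,\mathbb E_rb_r^2$ now give, for $z\in\{x^\star,x\}$,
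$$
\mathbb E_r\Psi_z(x^r)\le\|x-z\|^2+2\alpha(1-\gamma)(f(x)-f(z))+E_r, \tag{4}
$$
where $E_r=8\theta(\mathbb E_rb_r^2+b_{r-1}^2)+8\alpha^2H_r$.

**Rounds one and two.** Here $H_1=H_2=0$, and $2\alpha(1-\gamma)G_0\le\rho\alpha LD_0^2\le D_0^2$. Use (4) with $z=x^\star$ and $b_r^2\le2D_r^2+2D_{r-1}^2$. Absorbing the small multiple of $D_r^2$ on the left gives $\mathbb E\Psi(x^1)+\mathbb E\Psi(x^2)\lesssim D_0^2$.

**Round three.** This step is pathwise. Let $W=D_0^2+\Psi(x^1)+\Psi(x^2)$.

Define virtual endpoints $\tilde y_i$, with mean $\tilde y$, by starting at $x^2$ with corrections $\nabla f_i(x^1)-c^2$. They equal the actual endpoints for $i\in\mathcal S_2$. These corrections satisfy $\|\bar u\|=\|\nabla f(x^1)-c^2\|\le qLb_1$ and $V\le\delta^2b_2^2$. Lemma 1 and Young's inequality give $\Psi(\tilde y)\lesssim W$. Moreover,
$$
\alpha^2\|c^2\|^2\le4\alpha^2LG_1+2\alpha^2\|\bar u\|^2\lesssim(1+\alpha L)W .
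$$

Every actual or virtual correction has the form $\nabla f_i(w)-c^2$ with $w\in\{x^0,x^1\}$. The map $y\mapsto y-\eta(\nabla f_i(y)-\nabla f_i(w))$ is nonexpansive and fixes $w$. The corresponding endpoint is therefore within $\|x^2-w\|+\alpha\|c^2\|$ of $w$. Consequently, all actual and virtual endpoints lie in a ball around $x^\star$ of radius $B$, where $B^2\lesssim(1+\alpha L)W$.

Replacing or deleting a fraction $q$ of the points in this ball moves their mean by at most $2qB$. The sampled mean $\hat y$ of the actual endpoints thus satisfies $\|\hat y-\tilde y\|\le4qB$. Since $\Psi$ is nonnegative and $2(1+\alpha L)$-smooth,
$$
\Psi(\hat y)\le2\Psi(\tilde y)+2(1+\alpha L)\|\hat y-\tilde y\|^2\lesssim\bigl(1+q^2(1+\alpha L)^2\bigr)W\lesssim W .
$$
By convexity, $\mathbb E\Psi(x^3)\lesssim D_0^2$. This proves part (b) for $R\le3$.

**Later rounds.** Only clients outside $\mathcal S_{r-1}$ contribute to $H_r$. This set is independent of $x^{r-2}$ and of the controls $c_i^{r-2}$, so $\mathbb EH_r\le2q(\mathbb EC_{r-2}+2L\,\mathbb EG_{r-2})$.

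Put $\Sigma=\alpha\sum_{r=1}^R\mathbb EG_r$ and $U=\sum_{r=3}^R\mathbb Eb_r^2$. By (3),
$$
E:=\sum_{r=4}^R\mathbb EE_r\le16\theta U+64q\alpha L\,\Sigma+\frac{16}p(q\alpha L)^2D_0^2\le\frac{U+\Sigma}4+D_0^2 .
$$
Sum (4) over $r=4,\dots,R$. The choice $z=x^\star$ gives $2\gamma\Sigma\le O(D_0^2)+E$. The choice $z=x^{r-1}$ gives $U\le O(D_0^2)+E$. Adding these inequalities and absorbing $(U+\Sigma)/2$ yields $\Sigma\lesssim D_0^2$, which proves Proposition 1(b). ∎

### A.3 Proof of the tuned rate

For $q\le\frac14$, apply part (b) and use $q\le\Gamma$. For $q>\frac14$, apply part (a). Since $\rho/p\le N/m^2$, the prescribed stepsize gives $\rho\alpha L^2/p\le L\sqrt N/m$ and $\alpha^2L^3/p\le Lp^{-1/3}$. Both terms, and also $1/\alpha$, are $O(\Gamma L)$. ∎

## B Proof of Theorem 2

Rescale so that $D_0=1$. Fix $\eta$, and let $\mathcal W$ be the supremum of $R\Delta_R$ over admissible instances of dimension at most two. It suffices to bound $\mathcal W$ below by a constant times each of $L/K$, $\delta$, and $\Gamma L$. Because $K\ge2$, at least $K/3$ integers satisfy $K/2\le k<K$. We call them *late steps*.

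### B.1 Quadratics and a persistence lemma

For identical objectives $\frac a2x^2$ with $x^0=1$, the corrections cancel in expectation. Thus $\mathbb Ex^r=\nu^r$ with $\nu=1-\gamma+\gamma(1-\eta a)^K$.

If $\eta L>3$, take $a=L$. Then $\nu\ge1$ for even $K$ and $\nu\le-3$ for odd $K$. In both cases $|\sum_{r=1}^R\nu^r|\ge R$, so $\mathcal W\ge LR/2$. This suffices because $L/K+\delta+\Gamma L\le4LR$.

Now assume $\eta L\le3$, and set
$$
\lambda=\frac L6,\qquad\mu=\frac1{2\alpha R}.
$$
Then $\eta\lambda\le\frac12$ and $(1-\eta\mu)^{KR}\ge\frac12$. Taking $a=\min\{\lambda,\mu\}$ gives $\mathcal W\ge aR/8$, which suffices if $\mu>\lambda$. We may therefore assume $\mu\le\lambda$, and we have
$$
\mathcal W\ge\frac1{16\alpha}\ge\frac L{48K}. \tag{5}
$$

The remaining instances have the form
$$
f_i(v,s)=\Phi_i(v,s)+\frac\mu2s^2,\qquad\Phi_i\ge0,\quad\Phi_i(0)=0,\quad\partial_s\Phi_i\le0,\quad s^0\le0 .
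$$
Each is convex and $4\lambda$-smooth, with minimizer zero. Define the *push* on client $i$ and the total expected push by
$$
J_i^r=-\eta\sum_{k<K}\partial_s\Phi_i(y^r_{i,k})\ge0,\qquad\mathcal J_T=\sum_{r\le T}\mathbb E\operatorname{avg}_iJ_i^r .
$$

**Lemma 2 (Persistence).** For $r\le R$ and $k\le K$,
$$
s^0+\tfrac14\mathcal J_r\le\mathbb Es^r\le\mathcal J_r,\qquad\mathbb E\operatorname{avg}_is^r_{i,k}\le\mathcal J_r .
$$
If $T\le R/2$ and $\mathcal J_T\ge16|s^0|$, then $\mathcal W\gtrsim\mathcal J_T^2/\alpha$.

*Proof.* The corrections average to zero. Hence each local step multiplies the population mean of $s$ by $1-\eta\mu$ and adds that step's mean push. Sampling is unbiased. On unrolling, every past push enters $\mathbb Es^r$ with a weight between $\gamma(1-\eta\mu)^{KR}\ge\frac14$ and $1$, and $s^0$ enters with a weight in $[0,1]$. At local steps, all weights also lie in $[0,1]$. This proves the inequalities.

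For $T\le R/2$, they give $\mathbb E\bar s^R\ge s^0+\mathcal J_T/8\ge\mathcal J_T/16$. Finally, $\Delta_R\ge\frac\mu2(\mathbb E\bar s^R)^2$. ∎

We use Lemma 2 through the following *balancing rule*. If $\mathcal J_T\gtrsim\alpha b$ whenever $\alpha b$ exceeds a universal constant, then $\mathcal W\gtrsim b$. Indeed, Lemma 2 gives $\mathcal W\gtrsim\alpha b^2\gtrsim b$ for large $\alpha b$, and (5) covers bounded $\alpha b$.

### B.2 The similarity term

Let $d=\delta/6$ and $x^0=(-1,0)$. Take $\Phi_i=\frac{a_i}2v^2+\frac d2(v-s)_+^2$, where $a_i=0$ for $\lfloor N/2\rfloor$ clients and $a_i=d$ for the others. Assumption 2 holds.

In round one, a client with $a_i=0$ has correction $(\operatorname{avg}_ja_j,0)$, whose first entry is at least $d/2$. Its coordinate $s$ stays nonnegative, so $w=v-s$ satisfies
$$
w_{k+1}\ge w_k-2\eta d\,(w_k)_++\eta d/2 .
$$
The right side is nondecreasing in $w_k$. Induction gives $w_k\ge\min\{\frac18,-1+k\eta d/4\}$.

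If $\alpha d\ge9$, then $w_k\ge\frac18$ at all late steps. These clients form at least a third of the population, so $\mathcal J_1\ge\alpha d/72$. The balancing rule gives $\mathcal W\gtrsim\delta$.

### B.3 A one-dimensional wall

From now on, clients are identical. Let $p_0\le10^{-4}$ be a sufficiently small universal constant. When $p\le p_0$, set $T=\lfloor1/(100p)\rfloor$. Then
$$
100\le T\le R/2,\qquad\tfrac1{200}\le pT\le\tfrac1{100},\qquad1-q^r\ge pr/2\quad(r\le T).
$$
A client is *unvisited* in round $r$ if it lies outside $\mathcal S_1\cup\dots\cup\mathcal S_{r-1}$. For $r\le T$, at least half of the clients are unvisited. They all hold $\nabla f(x^0)$, so they share one correction $u^\circ$ and one trajectory $y^\circ$. We also have
$$
\mathbb Ec^r=q^r\nabla f(x^0)+p\sum_{j<r}q^{r-1-j}\,\mathbb E\nabla f(x^j). \tag{6}
$$

Part (i) of the next lemma is the three-round effect of Tovmasyan et al. (2026). We include its short proof to cover our range of stepsizes.

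**Lemma 3.** Take $\Phi(s)=\frac\lambda2(s_-)^2$ and $s^0=-1$.

1. If $\alpha\lambda\ge1$, then $\mathcal J_3\ge pq\,\alpha\lambda/36$.
2. If $p\le p_0$ and $\alpha\lambda\ge1$, then $\mathcal J_T\gtrsim\alpha\lambda$.
3. If $p\le p_0$ and $1/T\le\alpha\lambda\le1$, then $1+\mathcal J_T\gtrsim\alpha\lambda\sqrt N/m$.

*Proof.* Put $\ell=\lambda+\mu$, so that $f'(s^0)=-\ell$ and $\eta\ell\le1$.

**Part (i).** The corrections vanish in the first two rounds. Thus $-\frac34\le s^1\le0$ and $s^2\le0$. In round three, the $qN$ clients outside $\mathcal S_2$ have correction $p(f'(s^0)-f'(s^1))\le-p\ell/4$. At late steps, they satisfy $-y_k\ge\frac p4(1-e^{-1/2})\ge p/12$. Summing their pushes proves (i).

For the other parts, write $\mathcal J=\mathcal J_T$, $n_j=\mathbb E(s^j)_-$, and $Y=\sum_{j<T}n_j$. For $j\le T$, Lemma 2 gives
$$
\mathbb E|s^j|\le\mathcal J+2n_j,\qquad\mathbb E|f'(s^j)|\le2\ell n_j+\mu\mathcal J . \tag{7}
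$$

**Part (ii).** We may assume $\mathcal J\le\alpha\lambda$, so that $\mu\mathcal J\le\ell$. A local step with correction $u$ satisfies $(y_{k+1})_-\le(1-\eta\ell)(y_k)_-+\eta u_-$. Therefore
$$
n_r\le\tfrac34n_{r-1}+\ell^{-1}\,\mathbb E\operatorname{avg}_i(u_i^r)_- .
$$
Since the corrections are centered, for $r\le T$ we have
$$
\mathbb E\operatorname{avg}_i(u_i^r)_-\le\mathbb E\operatorname{avg}_i|c_i^{r-1}+\ell|\le p\sum_{j<T}\bigl(\ell+\mathbb E|f'(s^j)|\bigr)\le2\ell p(T+Y).
$$
Summing the recursion gives $Y\le4+0.08(T+Y)$, hence $Y\le T/7$. By (6) and $f'(s)\ge-\ell s_-$, the unvisited clients in round $T$ have
$$
\mathbb Eu^\circ\le-\ell(1-q^{T-1}-pY)\le-\lambda/800 .
$$
Their common push $J^\circ$ satisfies $\mathbb EJ^\circ\le2\mathcal J$. Unrolling their local steps and using $\mathbb Es^{T-1}\le\mathcal J$ gives $\mathbb Ey_k^\circ\le3\mathcal J-\alpha\lambda/3200$ at late steps. Consequently,
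$$
2\mathcal J\ge\mathbb EJ^\circ\ge\frac{\alpha\lambda}3\Bigl(\frac{\alpha\lambda}{3200}-3\mathcal J\Bigr)_+\ge\frac{\alpha\lambda}{9600}-\mathcal J,
$$
which proves (ii).

**Part (iii).** Suppose a round starts at $-n<0$ and has mean push $\bar J$. The population mean stays at or below $-n/2+\bar J$. Hence $\bar J\ge\alpha\lambda(n/2-\bar J)$, and so $\bar J\ge\alpha\lambda n/4$. This proves $\alpha\lambda Y\le4\mathcal J$.

Some integer $t\in[T/2,T)$ has $n_t\le3Y/T\le12\mathcal J$. By (7),
$$
\mathbb E|s^t|\le25\mathcal J,\qquad\alpha\sum_{j<T}\mathbb E|f'(s^j)|\le17\mathcal J . \tag{8}
$$
Unrolling the algorithm gives
$$
s^t=w_0s^0+\sum_{r=1}^t\frac{w_r}m\sum_{i\in\mathcal S_r}u_i^r+\Pi .
$$
Here $w_0\in[0,1]$ and $w_r\in[\alpha/4,\alpha]$ are deterministic. The term $\Pi\ge0$ collects the pushes and satisfies $\mathbb E\Pi\le\mathcal J$.

Let $a_i^r$ indicate that client $i$ is unvisited in round $r$, put $\bar a^r=\operatorname{avg}_ia_i^r$, and write $c_i^{r-1}=-\ell a_i^r+e_i^r$. Then
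$$
\mathbb E\operatorname{avg}_i|e_i^r|=p\sum_{j<r-1}q^{r-2-j}\,\mathbb E|f'(s^j)|.
$$
By (8), the terms $e_i^r$ contribute at most $34\mathcal J$ to $s^t$ in expected absolute value. Hence
$$
\ell\,\mathbb E|Z|\le1+60\mathcal J,\qquad Z=\sum_{r=1}^tw_r\xi_r,\qquad\xi_r=\frac1m\sum_{i\in\mathcal S_r}a_i^r-\bar a^r .
$$

The $\xi_r$ are martingale differences with
$$
\mathbb E\xi_r^2=\rho\,\mathbb E[\bar a^r(1-\bar a^r)]\ge\frac{p(r-1)}{8m}.
$$
Thus $\mathbb EZ^2\gtrsim\alpha^2T/m$.

By Hoeffding (1963, Theorem 4), sampling without replacement gives no larger expectation of a continuous convex function of the sum than sampling with replacement. With Hoeffding's lemma, this yields $\mathbb E[e^{\zeta\xi_r}\mid\text{past}]\le e^{\zeta^2/(8m)}$ for all real $\zeta$. So $Z$ is sub-Gaussian and $\mathbb EZ^4\lesssim(\alpha^2T/m)^2$. Hölder's inequality now gives
$$
\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\gtrsim\alpha\sqrt{T/m}\gtrsim\alpha\frac{\sqrt N}m .
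$$
This proves (iii). ∎

### B.4 A tilted wall: the cube-root term

**Lemma 4.** If $p\le p_0$ and $\chi:=\min\{1,\alpha\lambda\}\ge p^{1/3}$, then $\mathcal W\gtrsim\chi^3/(\alpha p)$.

*Proof.* Since $\chi^2T\ge p^{-1/3}/200$, we can choose $p_0$ so that $\chi^2T\ge10^6$. Set $\lambda_1=\chi/\alpha\le\lambda$ and $\kappa=(\chi T)^{-1/2}$, and take
$$
\Phi(v,s)=\frac{\lambda_1}2v^2+\frac{\lambda_1}2(v-\kappa s)_+^2,\qquad x^0=(-1,0).
$$
Write $w=v-\kappa s$ and
$$
F_{r,k}=\mathbb E\operatorname{avg}_i(w^r_{i,k})_+,\qquad F_r=\frac1K\sum_{k<K}F_{r,k},\qquad F=\sum_{r\le T}F_r .
$$
Then $\mathcal J:=\mathcal J_T=\kappa\chi F$ and $\kappa\mathcal J=F/T$. By Lemma 2, it suffices to prove $F\gtrsim\chi T$. We may therefore assume $F\le T/100$.

**The population mean.** Let $a=1-\chi/K$, so that $1-a^k\ge\chi k/(2K)$ for $k\le K$. Put $V_r=-\mathbb Ev^r$. Since the corrections cancel,
$$
-\mathbb E\operatorname{avg}_iv^r_{i,k}=a^kV_{r-1}+\frac\chi K\sum_{j<k}a^{k-1-j}F_{r,j}.
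$$
It follows that $0\le V_r\le(1-\chi/4)V_{r-1}+\chi F_r$. Therefore
$$
X:=\sum_{j<T}V_j\le\frac4\chi+4F\le0.08\,T. \tag{9}
$$
Together with Lemma 2, the same identity gives, for $r\le T$,
$$
\mathbb E\operatorname{avg}_iw^r_{i,k}\ge-V_{r-1}-F_r-F/T. \tag{10}
$$

**The unvisited clients.** Let $T/2+1\le r\le T$. We have $\partial_vf\ge\lambda_1v$ and $\partial_sf\le\mu s$. Equations (6) and (9) and Lemma 2 give
$$
\mathbb Eu_v^\circ\le-\lambda_1(1-q^{r-1}-pX)\le-\lambda_1/1600,\qquad\mathbb Eu_s^\circ\ge-\mu\mathcal J .
$$
The wall only decreases $v$ and increases $s$. Also $\mathbb Ev^{r-1}\le0\le\mathbb Es^{r-1}$. At late steps, we therefore have
$$
\mathbb Ev_k^\circ\le\frac{1-a^k}{\lambda_1}\,\mathbb Eu_v^\circ\le-\frac\chi{6400},\qquad\mathbb Es_k^\circ\ge-\alpha\mu\mathcal J\ge-\mathcal J .
$$
Thus $\mathbb Ew_k^\circ\le-\chi/6400+F/T$.

**The other clients enter the wall.** Remove mass $\frac12$ at $w_k^\circ$ from the empirical distribution of the $w_{i,k}$. The integral of $w$ against the remainder is at most $\operatorname{avg}_i(w_{i,k})_+$. For these rounds and steps, (10) gives
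$$
F_{r,k}\ge\mathbb E\operatorname{avg}_iw^r_{i,k}-\tfrac12\mathbb Ew_k^\circ\ge\frac\chi{12800}-V_{r-1}-F_r-\frac{3F}{2T}.
$$
There are at least $T/3$ such rounds and $K/3$ such steps. Summing and dividing by $K$ yields $F\ge\chi T/115200-X-\frac52F$. By (9) and $\chi^2T\ge10^6$, we conclude that $F\gtrsim\chi T$. ∎

### B.5 Assembling the matching theorem

It remains to show $\mathcal W\gtrsim\Gamma L$. If $p>p_0$, then $\Gamma\lesssim pq$, and Lemma 3(i) with the balancing rule suffices. Now let $p\le p_0$ and $z=\alpha\lambda$.

**The case $z\le1$.** We obtain $\mathcal W\gtrsim\lambda p^{-1/3}$ from (5) if $z<p^{1/3}$, and from Lemma 4 otherwise. Next, $z\sqrt N/m\ge200$ implies $z\ge1/T$. Lemma 3(iii) and the balancing rule thus give $\mathcal W\gtrsim\lambda\sqrt N/m$.

**The case $z>1$.** Lemma 4 gives $\mathcal W\gtrsim\lambda/(zp)$. We also have $\mathcal W\gtrsim\lambda z$, by Lemmas 2 and 3(ii) for large $z$ and by (5) for bounded $z$. Taking the geometric mean gives $\mathcal W\gtrsim\lambda p^{-1/2}\ge\lambda\Gamma/2$. ∎

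## C Proof of Theorem 3

### C.1 The instance

Let $\triangle=\{(a,b):a,b\ge0,\ a+b\le1\}$ and
$$
\sigma(A,B)=\max_{(a,b)\in\triangle}\Bigl\{aA+bB-\frac{a^2+b^2}2\Bigr\}.
$$
This smoothing of $\max\{0,A,B\}$ is nonnegative, convex, and $1$-smooth. Its gradient $(a,b)$ is the projection of $(A,B)$ onto $\triangle$. In particular:

- Always $a\le A_+$ and $b\le B_+$.
- If $A\ge1+B_+$, then $(a,b)=(1,0)$. If $B\ge1+A_+$, then $(a,b)=(0,1)$.
- If $A+B\ge1$ and $|A-B|\le1$, then $b=1-a=(1+B-A)/2$.

Set
$$
n=\lceil R/2\rceil,\quad\lambda=\frac L4,\quad M=\alpha\lambda,\quad\epsilon=\frac{p^2}{64},\quad\omega=\frac{\epsilon^2}{\Lambda^2}=\frac{64}{pqM}.
$$
The hypotheses give $1-\gamma\le\rho\le\epsilon$, $1/M\le\omega\le\epsilon^2$, and $K\ge\alpha L\ge8/p$. Define
$$
\beta_1=\frac\gamma2\bigl(1-(1-\eta\lambda)^K\bigr)\ge\frac25,\qquad\beta_j=1\ \ (j\ge2),\qquad\theta_j=p\beta_j\Bigl(1-\frac p2\Bigr).
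$$

For a scale $g_1>0$ chosen below, put $g_0=g_1$ and $g_j=\Lambda^{j-1}g_1$ for $j\ge1$. Use the rescaled coordinates $z_j=x_j/(\alpha g_j)$ for $0\le j\le n$. The objective is
$$
f(x)=\frac1\lambda\sum_{j=1}^ng_j^2\,\sigma(A_j,B_j),
$$
where
$$
B_j=Mz_j,\qquad A_1=Mz_0,\qquad A_{j+1}=-M\omega\Bigl(\frac{z_j+\theta_j}\epsilon+z_{j+1}\Bigr)\quad(1\le j<n).
$$

This function is convex and nonnegative, with $f(0)=0$. As functions of $x$, both $A_j$ and $B_j$ have gradient norm at most $\lambda/g_j$. For $A_j$ with $j\ge2$, the squared norm is $(\omega+\omega^2)\lambda^2/g_j^2$. Hence each summand of $f$ is $2\lambda$-smooth. Summands whose indices have the same parity use disjoint coordinates, so $f$ is $L$-smooth.

Write $(a_j,b_j)=\nabla\sigma(A_j,B_j)$ and $a_{n+1}=0$. Then $\partial_0f=g_1a_1$, and for $j\ge1$,
$$
\partial_jf=g_j\bigl(b_j-\omega a_j\mathbf 1_{j\ge2}-\epsilon a_{j+1}\bigr). \tag{11}
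$$
A local step with correction $u$ adds $(u_j-\partial_jf)/(Kg_j)$ to $z_j$. In this appendix, subscripts on $u$ denote coordinates. We use two observations, valid for $j\ge1$.

**(O1)** If $z_j\ge-\theta_j$ and $z_l=0$ for all $l>j$, then $a_l=b_l=\partial_lf=0$ for all $l>j$.

**(O2)** A local step sends $z_j$ to at least $\min\{z_j,0\}+u_j/(Kg_j)$. This holds because $b_j\le M(z_j)_+$ and $M\le K$.

Let $\mathcal P_j$ be the following event, where $t=2j-1$:

- At $x^t$, we have $1/M\le z_j\le\epsilon$, $z_l=0$ for $l>j$, and $\partial_jf=\beta_jg_j$.
- At every $x^\tau$ with $\tau<t$, we have $z_l\ge0$ and $\partial_lf=0$ for all $l\ge j$.

### C.2 Initialization

Let $b^{(k)}=\frac12(1-(1-\eta\lambda)^k)$ and $\Sigma=\eta\lambda\sum_{k<K}b^{(k)}$, so that $\Sigma\in[\frac{M-1}2,\frac M2]$. Define $x^0$ by
$$
B_1=1+\Sigma,\qquad A_1=2+\Sigma,\qquad z_l=0\quad(l\ge2).
$$
Then $z_0,z_1\in[\frac12,\frac23]$. Choose $g_1$ so that $\|x^0\|=D_0$, which gives $D_0/\alpha\le g_1\le2D_0/\alpha$. At $x^0$ we have $(a_1,b_1)=(1,0)$, so the only nonzero gradient coordinate is $\partial_0f=g_1$.

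The corrections vanish in round one. Each step decreases $A_1$ by $\eta\lambda a_1$ and $B_1$ by $\eta\lambda b_1$. By induction, at step $k$ we have $b_1=b^{(k)}$, $B_1\ge1$, and $0\le A_1-B_1\le1$. The higher coordinates stay at zero by (O1). The endpoint has $B_1=1$.

On this convex region, $b_1$ is affine. Hence at $x^1$ we have $b_1=\gamma b^{(K)}=\beta_1$ and
$$
z_1=\frac{1+(1-\gamma)\Sigma}M\in\Bigl[\frac1M,\epsilon\Bigr].
$$
Thus $\mathcal P_1$ holds surely.

### C.3 Amplification in two rounds

Assume $\mathcal P_j$ holds, and let $t=2j-1$.

**Round $t+1$.** All stored controls were evaluated at server iterates preceding $x^t$, so $u_l=0$ for $l\ge j$. By (O1), (O2), and (11), every local iterate has $0\le z_j\le\epsilon+\omega\le2\epsilon$ and $z_l=0$ for $l>j$. The same holds at $x^{t+1}$.

After this round, coordinate $j$ of the stored control equals $\beta_jg_j$ on $\mathcal S_{t+1}$ and zero elsewhere. All higher control coordinates vanish.

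**Round $t+2$, for $j<n$.** A client in $\mathcal S_{t+1}$ has $u_j=q\beta_jg_j\ge0$. It keeps $z_j\ge0$ and $z_l=0$ for $l>j$.

A client outside $\mathcal S_{t+1}$ has $u_j=-p\beta_jg_j$. By (O1), (O2), and (11), at step $k$ it satisfies
$$
-p\beta_j\le z_j\le4\epsilon-p\beta_j\frac kK,\qquad0\le z_{j+1}\le\omega,\qquad z_l=0\quad(l>j+1).
$$
These bounds hold whatever the lower coordinates are, because those coordinates enter only through $a_j,b_j\in[0,1]$. For $k\ge(1-p/8)K$,
$$
z_j+\theta_j\le4\epsilon-\tfrac38p^2\beta_j\le-5\epsilon .
$$
Hence $A_{j+1}\ge4M\omega\ge1+B_{j+1}$, and so $(a_{j+1},b_{j+1})=(1,0)$. Each such step increases $z_{j+1}$ by $\omega/K$. There are $\lfloor pK/8\rfloor\ge pK/16$ such steps, so the endpoint has $z_{j+1}\ge p\omega/16$.

**Averaging.** Let $\phi=|\mathcal S_{t+2}\setminus\mathcal S_{t+1}|/m$. Given the past, it has mean $q$ and variance $\rho pq=q^2/(N-1)$. By Chebyshev's inequality,
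$$
|\phi-q|\le\frac{pq}2\quad\text{with conditional probability at least }1-\frac4{p^2(N-1)}.
$$
On this event, $q/2\le\phi\le1-p/2$. At $x^{t+2}$ we then have
$$
z_j\ge-\gamma\phi p\beta_j\ge-\theta_j,\qquad\omega\ge z_{j+1}\ge\frac{\gamma\phi p\omega}{16}\ge\frac{pq\omega}{64}=\frac1M .
$$
Thus $A_{j+1}\le0$ and $B_{j+1}\ge1$, which gives $(a_{j+1},b_{j+1})=(0,1)$. By (O1) and (11), $\partial_{j+1}f(x^{t+2})=g_{j+1}$. Applying (O1) at $x^t$ and $x^{t+1}$ completes the verification of $\mathcal P_{j+1}$.

### C.4 The averaged output

Since $n-1\le R/2$, the event $\mathcal P_n$ has at least the probability stated in Theorem 3. On this event, $z_n(x^r)\ge0$ for all $r\le2n$, where the case $r=2n$ follows from the analysis of round $t+1$. Also $z_n(x^{2n-1})\ge1/M$.

Because $R\in\{2n-1,2n\}$, we obtain $B_n(\bar x^R)\ge1/R$. Choosing $(a,b)=(0,1/R)$ in the definition of $\sigma$ gives
$$
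f(\bar x^R)-f^\star\ge\frac{g_n^2}{2\lambda R^2}\ge\frac{2D_0^2}{L\alpha^2R^2}\,\Lambda^{2n-2}\ge\frac{2D_0^2}{L\alpha^2R^2}\,\Lambda^{R-2}.
$$
This proves Theorem 3. ∎
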